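# Tight Approximation of Analytic Functions with Neural Networks: Trading Precision for Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much depth a neural network needs when its target is analytic, meaning holomorphic and bounded by 1 in a complex neighborhood of fixed width of $[-1,1]^n$. Consider a circuit of size $s$ and depth $d$ built from sigmoids, splines, rational functions, roots, exponentials or logarithms, with weights, values and gate Lipschitz constants at most $2^K$. Suppose that it has error $2^{-K}$ on one percent of the inputs, and let $2\le k\le K/(c\,d\log(n+s+K))$ for a suitable constant $c$. We show that error $2^{-k}$ on **all** inputs is then achievable in depth $\lceil\log k\rceil$ and size polynomial in $s$ and $k$, with any smooth non-polynomial gate function. It is also achievable in depth $d$ and size $O(k^2s)$.

This yields a gap theorem for analytic families, for circuits of polynomial size with the above quantities at most exponential. If error $2^{-K}$ is achievable for all $K$ in depth $poly(n)\,K^{1-\alpha}$, with $\alpha>0$ fixed, then it is achievable in depth $O(\log(n+K))$. The theorem fails if analyticity is weakened to uniform bounds on each derivative.

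For stable circuits with analytic gates, the loss of precision does not depend on depth. For sigmoidal circuits with arbitrary weights, it is a factor of roughly $s^2$. The reduction of depth also holds for circuits that only decide, with a margin, whether a point lies above or below the graph of the target.

## 1 Introduction.

We consider approximations of a function $f$ on the cube $Q=[-1,1]^n$ in the model of DasGupta and Schnitger (1992). A *$\Gamma$-circuit* $C$ is a directed acyclic graph with $n$ sources and one sink. Every other vertex $v$ is a *gate*. It receives an affine combination $u_v$ of the values of its predecessors and outputs $\gamma_v(u_v)$, where $\gamma_v\in\Gamma$. The affine combination received by the sink is the function $f_C$ computed by $C$.

The *size* $s\ge1$ is the number of gates. The *depth* $d$ is the largest number of gates on a path, so it counts hidden layers. We call $C$ *$L$-bounded* ($L\ge4$) if

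- all weights and thresholds have absolute value at most $L$, and
- for $x\in Q$, each $u_v$ stays in a closed interval $I_v\subseteq[-L,L]$ on which $\gamma_v$ is $L$-Lipschitz and bounded by $L$.

This is their Lipschitz-bound, together with a bound on the values.

DasGupta and Schnitger showed that many gate functions are equivalent to the standard sigmoid $\sigma(u)=1/(1+e^{-u})$ when the error is exponentially small, provided depth may grow by a constant factor. They also showed that rapidly oscillating functions require depth. Many separations between depths have followed (Telgarsky, 2016; Eldan and Shamir, 2016; Safran, 2026). For benign targets, separations run into open problems of Boolean complexity (Vardi *et al.*, 2021).

For analytic targets there are many upper bounds (for instance Mhaskar, 1996; Lai *et al.*, 2026). They treat a whole class at once, and their size is not polynomial in both the dimension and the number of correct bits. One can also compile a given algorithm into a network (Kratsios *et al.*, 2026), but the network inherits the depth of the algorithm. We address two questions about an individual analytic function $f$ in high dimension.

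- If a small deep circuit approximates $f$ tightly, does a small shallow circuit approximate it too?
- At equal depth, does the choice of the gate function matter for $f$?

For *exact* computation of polynomials the first question has a classical answer. One expands the circuit into a power series at a generic point (Strassen, 1973) and parallelizes the low-degree terms (Valiant *et al.*, 1983). Rolnick and Tegmark (2018) compare Taylor coefficients for networks whose size is independent of the error. The difficulty in our setting is that the circuit may change with the precision, need not be smooth, and may oscillate wildly within the permitted error. Its Taylor coefficients could be unrelated to those of $f$.

**Definition 1.1**

**(a)** Let $0<\eta\le1$. A function $f:Q\to\mathbb R$ is *$\eta$-analytic* if it extends holomorphically, with $|f|\le1$, to the points of $\mathbb C^n$ at distance less than $\eta$ from $Q$ in the maximum norm.

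**(b)** A gate function is *smooth* if on some open interval it is infinitely differentiable and not a polynomial.

**(c)** A set $\Gamma$ is *tame* if there is a constant $c$ with the following property. Let $L\ge4$ and $D=(\log L)^c$. Let $\gamma\in\Gamma$ be $L$-Lipschitz and bounded by $L$ on a closed interval $I\subseteq[-L,L]$. Then $I$ can be cut into at most $D$ intervals, on each of which $\gamma$ is within $1/L$ of a polynomial of degree at most $D$ with coefficients bounded by $2^D$.

Any finite collection of sigmoids, continuous splines, rational functions, roots, logarithms and exponentials is tame (Proposition 2.1). Fix a tame set $\Gamma$. A *tame circuit* of size $s$ may use gates from $\Gamma$, as well as continuous splines with at most $s$ pieces, degree at most $s$ and coefficients bounded by $2^s$.

Logarithms are binary, and $Q$ has measure 1. Unspecified constants depend only on $\eta$ and $\Gamma$, and $c$ denotes a sufficiently large such constant. We abbreviate
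$$P=n+s+K+\log L .$$

Sections 1.1 to 1.3 state the results. Section 2 collects analytic tools. Section 3 contains the main step: it finds a point at which a polynomial version of the circuit has nearly the same Taylor expansion as $f$. Section 4 turns that expansion into shallow circuits by known algebraic methods. Sections 5 and 6 prove the remaining theorems.

### 1.1 Depth below the number of correct bits.

**Theorem 1.1** *Let $f$ be $\eta$-analytic. Let $C$ be an $L$-bounded tame circuit of size $s$ and depth $d$ with $|f_C-f|\le2^{-K}$ on a set of measure $\mu>0$. Let $k\ge2$ be an integer with*
$$K\ \ge\ c\,k\,d\,\log(P/\mu).$$
*Then, for every smooth $\gamma$, the function $f$ is approximated with error $2^{-k}$ on all of $Q$*

**(a)** *by a $\{\gamma\}$-circuit of depth at most $d$ and size $O(k^2s)$;*

**(b)** *for every $\ell\ge1$, by a $\{\gamma\}$-circuit of depth at most $\ell$ and size $(sk)^{O(k^{1/\ell})}$. In particular, depth $\lceil\log k\rceil$ and size $(sk)^{O(1)}$ suffice.*

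*For $\gamma=\sigma$ these circuits are $2^{P^{O(1)}}$-bounded.*

Expanding $f$ into monomials would give size $n^{O(k)}$. As an example, let $s$ and $\log L$ be polynomial in $n$. Then $O(d\log^2n)$ correct bits on one percent of the inputs yield error $1/n$ everywhere, in polynomial size and depth $\log\log n+O(1)$.

The loss of precision disappears when all precisions are considered together. Call $(f_n)$ an *analytic family* if $f_n/M_n$ is $\eta$-analytic for a fixed $\eta$ and numbers $1\le M_n\le2^{poly(n)}$. This includes all polynomials of degree $poly(n)$ with coefficients bounded by $2^{poly(n)}$, such as the permanent.

**Corollary 1.1** *For an analytic family the following are equivalent. Each statement asks, for all $n$ and $K$, for a $2^{poly(n,K)}$-bounded circuit of size $poly(n,K)$ that approximates $f_n$ with error $2^{-K}$.*

**(i)** *There are tame circuits of depth $poly(n)\,K^{1-\alpha}$, for some fixed $\alpha>0$, that achieve this on a fraction $1/poly(n,K)$ of the inputs.*

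**(ii)** *There are $\{\sigma\}$-circuits of depth $O(\log(n+K))$ that achieve this on all inputs.*

**(iii)** *There are $\{u^2\}$-circuits, that is, arithmetic circuits, that compute polynomials of degree $poly(n,K)$ and achieve this on all inputs.*

*If (i) holds with a constant depth $d$, then (ii) holds with the same depth $d$.*

Thus every depth between logarithmic and $poly(n)K^{1-\alpha}$ has the same power on analytic families, and that power is purely arithmetic. Analyticity cannot be replaced by infinite differentiability. Let $T_N$ denote the Chebyshev polynomial of degree $N$.

**Proposition 1.1** *The function $f_j=2^{-j^2}T_{2^j}$ is computed exactly by $j$ squaring gates, and $|f_j^{(r)}|\le2^{r^2}$ on $[-1,1]$ for all $j$ and $r$. But $2^{poly(j)}$-bounded tame circuits of size $poly(j)$ need depth $\Omega(j/\log j)$ to approximate $f_j$ with error $2^{-j^2-1}$.*

Theorem 1.1 says nothing when $d$ is proportional to $K$. In particular it does not flatten the usual ReLU approximations (Remark 3.1).

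### 1.2 Circuits of arbitrary depth.

In a stable circuit, depth does not enter at all. Let $\kappa\ge1$. We say that $C$ is *$\kappa$-stable at $x$* if two conditions hold.

- Every gate function is holomorphic near the strip $|\mathrm{Im}\,u|\le1/\kappa$, with $|\gamma''|\le\kappa$ on it.
- At $x$, the input of every gate and of the sink has derivative at most $\kappa$ in absolute value, both with respect to each coordinate of $x$ and with respect to an additive perturbation of each gate output.

The first condition holds, for a constant $\kappa$, for $\sigma$, tanh, softplus, sine and $u^2$. The second says that gradients do not explode.

**Theorem 1.2** *Let $f$ be $\eta$-analytic. Let $C$ have size $s$ and any depth, with $|f_C-f|\le2^{-K}$ on a set $E$ of measure $\mu>0$. Conclusions (a) and (b) of Theorem 1.1, without the bound on weights, hold for an integer $k\ge2$ in each of the following cases.*

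**(1)** *$C$ is $\kappa$-stable at every point of $E$, and $K\ge c\,k\log(nsK\kappa/\mu)$.*

**(2)** *$C$ is a $\{\sigma\}$-circuit with arbitrary real weights, and $K\ge c\,k\,(s^2+s\log(nK)+\log(1/\mu))$.*

Here and throughout, $K\ge2$ is an integer. Case (1) is related in spirit to work of Gonzalez *et al.* (2025), who connect the stability of a recurrent model to the convergence of parallel solvers for it.

### 1.3 Deciding instead of computing.

Suppose a circuit only tells whether $y>f(x)$. Binary search would recover $f$ at the price of more depth. In fact the depth can again be reduced.

**Theorem 1.3** *Let $f$ be $\eta$-analytic, and let $C$ be an $L$-bounded tame circuit of size $s$ and depth $d$ on $Q\times[-1,1]$. Suppose that for every $x$ in a set of measure $\mu>0$ there are $y^+,y^-\in[-1,1]$ within $2^{-K}$ of $f(x)$ such that*
$$f_C(x,y^+)\ge1/L,\qquad f_C(x,y^-)\le-1/L .$$
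*Let $k\ge2$ and $K\ge c\,k\,d\log(P/\mu)$. Then, for every smooth $\gamma$, some $\{\gamma\}$-circuit of depth at most $\lceil\log k\rceil$ and size $P^{O(1)}$ approximates $f$ with error $2^{-k}$ on $Q$.*

If $|f|\le1/2$, the hypothesis holds with $\mu=1/2$ whenever $C$ classifies all but a fraction $2^{-K-2}$ of the pairs $(x,y)$ correctly with margin $1/L$.

## 2 Polynomials and analytic functions.

We write $\|\cdot\|$ for the maximum norm. For $a\in\mathbb R^n$, let $B(a,r)\subset\mathbb R^n$ and $\Delta(a,r)\subset\mathbb C^n$ be the closed balls of radius $r$. The homogeneous term of degree $j$ in the Taylor expansion of $g(x+h)$ is denoted by $g_{x,j}(h)$.

**Definition 2.1** A function $g$ has *height $H$ over $B(a,r)$* if it is holomorphic near $\Delta(a,2r)$, real at real points, and bounded by $H$ on $\Delta(a,2r)$.

For such $g$, Cauchy's estimate on complex lines gives $|g_{a,j}(h)|\le H(\|h\|/2r)^j$. So its Taylor polynomial $q$ of degree $m$ at $a$ satisfies
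$$|g-q|\le3H(3/4)^m\quad\text{on }\Delta(a,3r/2).\tag{1}$$

We use the inequality of Brudnyi and Ganzburg (1973). For a convex body $V\subset\mathbb R^n$, a subset $X$ of positive measure and a real polynomial $q$ of degree at most $j$,
$$\sup_V|q|\le\big(4n\,\mathrm{vol}(V)/\mathrm{vol}(X)\big)^j\sup_X|q|.\tag{2}$$

**Lemma 2.1** *Suppose a measurable set of pairs $(x,v)\in Q\times Q$ is declared exceptional. Assume that for all $x$ and $v\ne0$, the set of $t$ with $(x+tv,v)$ exceptional has length at most $\omega$. Then the points $x$ that are exceptional for more than half of all $v$ have measure at most $n\omega$.*

**Proof.** Fix $v$. Lines in direction $v$ enter $Q$ through at most $n$ facets, each of area $2^{n-1}$. On a facet normal to the $i$-th axis, the map $(y,t)\mapsto y+tv$ has Jacobian $|v_i|\le1$. Hence the exceptional $x$ form a fraction at most $n\omega/2$ of $Q$. Average over $v$ and apply Markov's inequality. ♠

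The next lemma says that at most points the value of a function controls all of its derivatives. For polynomials under the Gaussian measure, estimates of this kind appear in Kane (2011). We need the radius to depend only polylogarithmically on the height.

**Lemma 2.2** *Let $g$ have height $H\ge4$ over $B=B(a,r)$, and let $0<\beta\le1$. Put $\rho=\beta r/(c_0n^2\log^2H)$, where $c_0$ is a sufficiently large absolute constant. For all but a fraction $\beta$ of the points $x\in B$,*
$$|g_{x,j}(h)|\le\big(|g(x)|+1/H\big)\,(\|h\|/\rho)^j\qquad\text{for all }j\ge0,\ h\in\mathbb C^n.$$

**Proof.** Rescale so that $B=Q$. By (1) there is a real polynomial $q$ of degree $m=O(\log H)$ with $|g-q|\le1/(2H)$ on $\Delta(0,3/2)$.

Let $t_0=\beta/(2nm)$. Call $(x,v)$ exceptional if $t\mapsto q(x+tv)$ is not identically zero and has a complex root with $|t|<t_0$. Lemma 2.1 applies with $\omega=2mt_0=\beta/n$. So, outside a set of measure $\beta$, a point $x$ is non-exceptional for at least half of all $v$.

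For such $v$, either $q(x+tv)$ vanishes identically or it equals $q(x)\prod_i(1-t/t_i)$ with all $|t_i|\ge t_0$. In both cases $|q_{x,j}(v)|\le|q(x)|(m/t_0)^j$. By (2), the bound $|q(x)|(8nm/t_0)^j$ holds for all $v\in Q$.

A form of degree $j$ that is bounded by $Y$ on $Q$ is bounded by $5^jY$ on $\Delta(0,1)$. Indeed, for $v,v'\in Q$, its value at $v+tv'$ is at most $2^jY$ for $t\in[-1,1]$. Bernstein's growth estimate costs a further factor $(1+\sqrt2)^j$ at $t=i$. Thus
$$|q_{x,j}(h)|\le|q(x)|\,(80n^2m^2\|h\|/\beta)^j.$$
Finally $|q(x)|\le|g(x)|+1/(2H)$, and Cauchy's estimate gives $|(g-q)_{x,j}(h)|\le(2\|h\|)^j/(2H)$. ♠

**Lemma 2.3** *Let $g_1,\dots,g_N$ have height $H\ge4$ over $B=B(a,r)$. Let a set $E$ have density $\nu$ in $B$, and let $0<\beta<\nu$. Then there are a cube $B'=B(a',r')\subseteq B$ and a point $x^*\in B'$ such that*

- *$r'=\Omega(\beta r/(Nn^2\log^2H))$ and $\Delta(a',2r')\subseteq\Delta(a,2r)$;*
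- *$E$ has density at least $\nu-\beta$ in $B'$;*
- *$|g_i(z)-g_i(x^*)|\le(|g_i(x^*)|+1/H)/50$ for all $i$ and all $z\in\Delta(a',2r')$.*

**Proof.** Apply Lemma 2.2 to each $g_i$ with $\beta/N$ in place of $\beta$. Call a point good if it satisfies all $N$ conclusions. Divide $B$ into congruent cubes of radius $r'\in[\rho/600,\rho/300]$.

The cubes without a good point cover at most a fraction $\beta$ of $B$. So $E$ has density at least $\nu-\beta$ in some cube that contains a good point $x^*$. For $z\in\Delta(a',2r')$ we have $\|z-x^*\|\le\rho/100$, and we sum the Taylor series at $x^*$. ♠

The following method of analytic continuation is standard; see Barvinok (2016) for algorithmic uses.

**Lemma 2.4** *There is $\theta=\theta(\eta)\in(0,1)$ with the following property. For each $m$ there are reals $\lambda_0,\dots,\lambda_m$ with $|\lambda_j|\le2^j/(1-\theta)$ such that, for all $\eta$-analytic $f$ and all $x_0,x\in Q$,*
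$$\Big|f(x)-\sum_{j=0}^m\lambda_jf_{x_0,j}(x-x_0)\Big|\le\frac{\theta^{m+1}}{1-\theta}.$$

**Proof.** The function $g(t)=f(x_0+t(x-x_0))$ is holomorphic and bounded by 1 on the open $\eta/2$-neighborhood of $[0,1]$. Let $\chi$ map the unit disc conformally onto this neighborhood, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry $\chi$ has real coefficients, and $\chi(\theta)=1$ for some $\theta\in(0,1)$.

The coefficients of $g\circ\chi$ are bounded by 1. Truncating its series at degree $m$ and evaluating at $\theta$ therefore gives $g(1)$ with the stated error. The truncated sum has the stated form with $\lambda_j=\sum_{i\le m}\theta^i\,[z^i]\chi(z)^j$. The bound on $\lambda_j$ follows from $|\chi|\le2$. ♠

The usual gates are tame. This is essentially an observation of DasGupta and Schnitger.

**Proposition 2.1** *A finite set of functions chosen from $\sigma$, tanh, softplus, exp, log, roots, rational functions and continuous splines is tame.*

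**Proof.** Splines need no argument. The first three functions are within $1/L$ of affine functions outside an interval of length $O(\log L)$. The same holds for exp on the set where it is bounded by $L$. Cut that interval into pieces of small constant length, and use Taylor polynomials of degree $O(\log L)$.

Logarithms, roots and rational functions have finitely many singularities. Within distance $L^{-2}$ of a real singularity use constants, which is possible by the Lipschitz condition. Cut the rest into $O(\log L)$ intervals, each short compared with its distance from the singularities. The function is bounded by $L^{O(1)}$ on the corresponding discs. So Taylor polynomials of degree $O(\log L)$ suffice again. In all cases the coefficients are at most $L^{O(\log L)}$. ♠

## 3 Freezing a circuit.

Fix $K$ and an $L$-bounded tame circuit $C$. We shall replace each gate by a single polynomial, one layer at a time, while shrinking the set of inputs. The *layer* of a gate is the largest number of gates on a path ending in it. Put
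$$M=5(n+s)L^2,\qquad\delta=2^{-K}L^{-1}(4sL^2)^{-d-1}.$$

Extend each $\gamma_v$ from $I_v$ to $\mathbb R$ by constants, so that it is $L$-Lipschitz and bounded by $L$ everywhere. Apply tameness with $1/\delta$ in place of $L$. For some $D=P^{O(1)}$, the line is covered by at most $D$ closed intervals, the *pieces* of $v$, whose finite endpoints lie in $[-L,L]$. On each piece, $\gamma_v$ is within $\delta$ of a polynomial of degree at most $D$ with coefficients bounded by $2^D$.

These polynomials and their first derivatives are bounded by $\Lambda=(D+1)^22^D(M+1)^D$ on the complex disc of radius $M+1$. Put $H=\Lambda/\delta$. Then $H\ge2^KL$ and $\log H=P^{O(1)}$.

**Definition 3.1** Let $U\subseteq\Delta(0,4L)$. We say that $i$ layers are *frozen on $U$* if each gate in these layers has been replaced by the polynomial of one of its pieces, so that

- the new outputs of these gates are bounded by $4L$ on $U$, and
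- on $U\cap Q$ they differ from the original outputs by at most $\delta(4sL^2)^i$.

Suppose $i$ layers are frozen on $U$, and let $v$ be a gate of layer $i+1$. Its new input $\tilde u_v$ is a polynomial in the sources and is bounded by $M$ on $U$. The *tests* of layer $i+1$ are the following polynomials, for all such $v$:

- $\tilde u_v-e$, where $e$ is a finite endpoint of a piece of $v$;
- $p(\tilde u_v)$, where $p$ is the polynomial of a piece of $v$.

There are $O(sD)$ tests, and each is bounded by $H$ on $U$.

**Lemma 3.1** *Let $i$ layers be frozen on $U$. Let $U'\subseteq U$ and $z^*\in U'\cap Q$. Suppose that every test $\varphi$ of layer $i+1$ satisfies*
$$|\varphi(z)-\varphi(z^*)|\le\tfrac12\big(|\varphi(z^*)|+1/H\big)\qquad\text{for all }z\in U'.\tag{3}$$
*Then $i+1$ layers can be frozen on $U'$.*

**Proof.** For each gate $v$ of layer $i+1$, choose a piece $J$ containing $\tilde u_v(z^*)$, and let $p$ be its polynomial. By (3) for the test $p(\tilde u_v)$,
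$$|p(\tilde u_v)|\le\tfrac32(L+\delta)+1\le4L\quad\text{on }U'.$$

Let $z\in U'\cap Q$. By (3) for the endpoints of $J$, the real number $\tilde u=\tilde u_v(z)$ is within $1/H$ of a point $u'\in J$. With $u=u_v(z)$,
$$|p(\tilde u)-\gamma_v(u)|\le|p(\tilde u)-p(u')|+|p(u')-\gamma_v(u')|+|\gamma_v(u')-\gamma_v(u)|.$$
The right side is at most $\Lambda/H+\delta+L/H+sL^2\delta(4sL^2)^i$, which is at most $\delta(4sL^2)^{i+1}$. ♠

The tests $p(\tilde u_v)$ bring the bound at complex points back from $\Lambda$ to $4L$ in every layer. Without them the logarithm of the height would grow exponentially with the depth.

When all layers are frozen on $U$, the new output $F$ satisfies
$$|F|\le M\ \text{ on }U,\qquad|F-f_C|\le2^{-K}/L\ \text{ on }U\cap Q.\tag{4}$$

**Proposition 3.1** *Let $E\subseteq Q$ have measure $\mu>0$. There is a cube $B(a,r)\subseteq Q$ with $(\mu/P)^{O(d)}\le r\le\eta/3$ such that $E$ has density at least $\mu/2$ in it and all layers can be frozen on $\Delta(a,2r)$.*

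**Proof.** Divide $Q$ into congruent cubes of radius between $\eta/6$ and $\eta/3$. Start with one in which $E$ has density at least $\mu$.

Suppose $i$ layers are frozen on $\Delta(a,2r)$. Apply Lemma 2.3 to the tests of layer $i+1$, with $\beta=\mu/(2d+2)$. By Lemma 3.1, $i+1$ layers can be frozen on $\Delta(a',2r')$. Each of the $d$ steps divides the radius by at most $P^{O(1)}/\mu$ and lowers the density by at most $\beta$. ♠

**Definition 3.2** Let $b\ge1$ and $x_0\in Q$. Consider a circuit with output $F$ whose gate functions are analytic near the inputs they receive at $x_0$. It *$(K,b)$-matches $f$ at $x_0$* if
$$|(F-f)_{x_0,j}(h)|\le2^{-K+b(j+1)}\qquad\text{for }0\le j\le K\text{ and }h\in B(0,2).$$

**Proposition 3.2** *Under the hypotheses of Theorem 1.1, a frozen version of $C$ $(K,b)$-matches $f$ at some point, with $b=O(d\log(P/\mu))$.*

**Proof.** Apply Proposition 3.1 to the set $E$ where $|f_C-f|\le2^{-K}$. Since $r\le\eta/3$, the difference $G=F-f$ has height $H$ over $B(a,r)$.

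Apply Lemma 2.2 to $G$ with $\beta=\mu/4$. Some $x_0\in E\cap B(a,r)$ satisfies its conclusion. By (4), $|G(x_0)|+1/H\le3\cdot2^{-K}$. Hence $|G_{x_0,j}(h)|\le3\cdot2^{-K}(\|h\|/\rho)^j$, where $\rho\ge(\mu/P)^{O(d)}$. ♠

**Remark 3.1** The factor $d$ in Proposition 3.2 is necessary. ReLU circuits of size and depth $O(K)$ approximate $x^2/4$ with error $2^{-K}$ (Yarotsky, 2017). Freezing them at their linear pieces gives affine functions, and these match the term of degree two only if $b=\Omega(K)$.

**Proof of Proposition 1.1.** The recursion $T_{2N}=2T_N^2-1$ gives the circuit. Markov's inequality gives $|f_j^{(r)}|\le2^{2jr-j^2}\le2^{r^2}$.

Let $C$ approximate $f_j$ with error $2^{-j^2-1}$. Apply Proposition 3.1 with $E=[-1,1]$, $\eta=1$ and $K=j^2+3$. By (1) and (4), on an interval of length $P^{-O(d)}$ the function $T_{2^j}$ is within $3/4$ of a polynomial of degree $P^{O(1)}$. This polynomial changes sign between consecutive extrema of $T_{2^j}$, which are at most $\pi2^{-j}$ apart. Thus $2^j\le P^{O(d)}$. ♠

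## 4 From one point to a shallow circuit.

The constructions of this section are known in substance. We give them in full, since we need to track the weights. The depth reduction is that of Valiant *et al.* (1983), in the form of Allender *et al.* (1998). Its bounded-depth version follows Agrawal and Vinay (2008) and Tavenas (2015). Products are replaced by powers as in Gupta *et al.* (2016). The simulation of polynomials by smooth gates appears in DasGupta and Schnitger (1992) and Mhaskar (1996).

**Proposition 4.1** *Consider a circuit of size $s$, depth $d$ and output $F$ whose gate functions are analytic near the inputs they receive at $x_0\in Q$. Let $a_{v,j}$ be the $j$-th Taylor coefficient of gate $v$ there. Let $m\ge2$, let $\lambda_0,\dots,\lambda_m$ be real, and put*
$$R(x)=\sum_{j=0}^m\lambda_jF_{x_0,j}(x-x_0).$$
*Then $R$ is computed by a $\{u^2\}$-circuit of size $(sm)^{O(1)}$. For every smooth $\gamma$ and $\varepsilon>0$, it is approximated on $Q$ with error $\varepsilon$ by $\{\gamma\}$-circuits*

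**(a)** *of depth at most $d$ and size $(m+1)^2s$, and*

**(b)** *of depth at most $\ell$ and size $(sm)^{O(m^{1/\ell})}$, for every $\ell\ge1$.*

*Suppose the weights, $F(x_0)$, $1/\varepsilon$, the $\lambda_j$ and the $a_{v,j}$ with $1\le j\le m$ are bounded by $A\ge2$. Then the $\{u^2\}$-circuit and the $\{\sigma\}$-circuits are $2^{poly(n,s,m,\log A)}$-bounded.*

**Proof.** Call a number *moderate* if it is at most $2^{poly(n,s,m,\log A)}$. Write $h=x-x_0$. We first build circuits whose gates are polynomials of degree at most $m$.

*Step 1: finite differences.* For $0<\tau\le1$, let $c_0,\dots,c_m$ solve
$$\sum_{i=0}^mc_i(i\tau)^j=\lambda_j\qquad(0\le j\le m).\tag{5}$$
Lagrange interpolation gives $|c_i|\le(m+1)2^m\tau^{-m}\max_j|\lambda_j|$.

*Step 2: the same depth.* Subtract from every signal its value at $x_0$, and replace gate $v$ by $\sum_{j=1}^ma_{v,j}u^j$. The resulting output $F^*(h)$ agrees with $F(x_0+h)-F(x_0)$ up to order $m$.

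Each new gate is bounded by $2A|u|$ for $|u|\le1/2$. Put $r^*=(2(n+s)A^2)^{-d-1}$. By induction on the layer, all gate inputs and $F^*$ are bounded by $1/2$ on $\Delta(0,r^*)$. By (5) and Cauchy's estimate, for $\|h\|\le2$ and $\tau\le r^*/(4m)$,
$$\Big|\lambda_0F(x_0)+\sum_ic_iF^*(i\tau h)-R(x)\Big|\le\sum_i|c_i|\,(2m\tau/r^*)^{m+1}.$$
The right side is at most $\tau$ times a moderate number. So $m+1$ parallel copies of the circuit approximate $R$ with error $\varepsilon/2$, using moderate weights.

*Step 3: homogeneous parts.* For a gate or sink $v$, let $U_v(h)$ be its input minus the input at $x_0$. For $1\le j\le e\le m$, let $U_{v,j,e}$ be the part of degree $e$ of $U_v^j$. For $e=1$ this is a linear form. Otherwise, with $w_{v'v}$ denoting the weight from gate $v'$ to $v$,
$$U_{v,j,e}=\sum_{e'=1}^{e-j+1}U_{v,1,e'}\,U_{v,j-1,e-e'}\quad(j\ge2),\qquad U_{v,1,e}=\sum_{v'}w_{v'v}\sum_{j=1}^ea_{v',j}U_{v',j,e}.$$

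List these forms as $g_1,\dots,g_S$, where $S\le(s+1)m^2$, and let $e_i$ be the degree assigned to $g_i$. Substituting along the circuit, we obtain for $e_i\ge2$
$$g_i=\sum_{e_a+e_b=e_i,\ e_a\ge e_b}c_{iab}\,g_ag_b.\tag{6}$$
The $c_{iab}$ and the coefficients of the linear forms are bounded by a moderate number $A'$. Let $X=nS^2A'$. By induction, the absolute values of the coefficients of $g_i$ sum to at most $X^{2e_i-1}$.

Now $R$ is an affine combination of the $g_i$, and $4g_ag_b=(g_a+g_b)^2-(g_a-g_b)^2$. This gives the $\{u^2\}$-circuit.

*Step 4: halving degrees.* Put $G_{ii}=1$. For $e_i>e_j$ put $G_{ij}=\sum_{a,b}c_{iab}G_{aj}g_b$, and let all other $G_{ij}$ be zero. Then $G_{ij}$ is a form of degree $e_i-e_j$ whose coefficients have absolute sum at most $X^{2(e_i-e_j)}$.

The form $G_{ij}$ is a sum over the chains from $i$ to $j$ that follow the first factor in (6). Degrees decrease along a chain, so a chain crosses any intermediate level $y$ exactly once. Therefore
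$$g_i=\sum_{e_w>y\ge e_a}c_{wab}\,G_{iw}\,g_a\,g_b\quad(1\le y<e_i),$$
$$G_{ij}=\sum_{e_w>y\ge e_a}c_{wab}\,G_{iw}\,G_{aj}\,g_b\quad(e_j\le y<e_i).$$

Use the first identity with $y=e_i/2$. Then all factors have degree at most $e_i/2$. Use the second with $y=(e_i+e_j)/2$, and expand $g_b$ by the first identity if $e_b\ge2$. Then all factors have degree at most $(e_i-e_j)/2$.

Call the $g_i$ and the $G_{ij}$ of positive degree *members*. We have written each member of degree $e\ge2$ as a linear combination of at most $S^6$ products. Each product has at most five members as factors, and their degrees are at most $e/2$ and add up to $e$.

*Step 5: depth $\ell$.* Let $t=\lceil m^{1/\ell}\rceil\ge2$. Starting from a member of degree $e\ge2$, keep expanding a factor as long as its degree exceeds $\max(1,e/t)$.

Consider the expansions that lead to one final product. Among the expanded factors with degree in $(e/2^{i+1},e/2^i]$, none descends from another. So their degrees add up to at most $e$, and there are fewer than $2^{i+1}$ of them. Only indices with $2^i<t$ occur, so there are fewer than $4t$ expansions in all. Hence the member is a combination of at most $S^{24t}$ products, each with $p\le\min(m,16t+1)$ factors.

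By the identity (Fischer, 1994)
$$y_1\cdots y_p=\frac1{2^pp!}\sum_{\epsilon\in\{\pm1\}^p}\epsilon_1\cdots\epsilon_p\,(\epsilon_1y_1+\dots+\epsilon_py_p)^p,$$
one layer of power gates computes these products. So members of degree at most $t^i$ need $i$ layers. Thus $R$ is computed in depth at most $\min(\ell,\lceil\log m\rceil)$ and size $S^{O(t)}$. All weights and values are moderate.

*Step 6: changing the gates.* A smooth $\gamma$ has a point $u_0$ at which none of its Taylor coefficients $\gamma_0,\gamma_1,\dots$ vanishes (a theorem of Corominas and Sunyer Balaguer; see Pinkus, 1999).

Given a gate $p(u)=\sum_{j\le m}p_ju^j$, solve (5) with $p_j/\gamma_j$ in place of $\lambda_j$. By Taylor's theorem,
$$\sum_ic_i\gamma(u_0+i\tau u)=p(u)+O(\tau)$$
uniformly on bounded sets. Replacing every gate in this way multiplies the size by $m+1$ and preserves the depth. For small $\tau$ it changes the output by at most $\varepsilon/2$.

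For $\sigma$, differentiation gives $\sigma^{(j)}(u)=zq_j(z)/(1+z)^{j+1}$, where $z=e^u$ and $q_j$ is an integer polynomial with $q_j(0)=1$. Take $u_0=\ln2$. Since $q_j(2)$ is odd, $|\gamma_j|\ge1/(3^{j+1}j!)$. Also $|\sigma|\le1$ on the strip $|\mathrm{Im}\,u|\le1$, which bounds the Taylor remainder.

Each layer of the polynomial circuit amplifies errors by a moderate factor, and there are at most $s+m$ layers. Hence $1/\tau$ and all new weights can be taken moderate. ♠

**Proposition 4.2** *Suppose a circuit of size $s$ and depth $d$ $(K,b)$-matches an $\eta$-analytic $f$. If $k\ge2$ and $K\ge c\,b\,k$, then conclusions (a) and (b) of Theorem 1.1 hold.*

**Proof.** Take the $\lambda_j$ of Lemma 2.4, and define $R$ as in Proposition 4.1 at the matching point. For $m\le K$,
$$|R-f|\le\frac{\theta^{m+1}+2^{-K+(b+1)(m+1)}}{1-\theta}\quad\text{on }Q.$$
For a suitable $m=O(k)$ this is at most $2^{-k-1}$. Apply Proposition 4.1 with $\varepsilon=2^{-k-1}$. ♠

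**Proof of Theorem 1.1.** Combine Propositions 3.2 and 4.2. The frozen circuit has weights at most $L$, and $|F(x_0)|\le M$. Cauchy's estimate gives $|a_{v,j}|\le\Lambda$. So we may take $\log A=P^{O(1)}$ in Proposition 4.1. ♠

**Proof of Corollary 1.1.** Assume (i), and let error $2^{-k_0}$ be required. Put $k=k_0+\lceil\log M_n\rceil+2$, and use the given circuit with precision $K$ for $f_n/M_n$. The hypothesis of Theorem 1.1 becomes
$$K^\alpha\ge k\cdot poly(n)\cdot\log(n+K),$$
which holds for some $K=poly(n,k_0)$. Part (b) gives (ii), and part (a) gives the claim on constant depth. The $\{u^2\}$-circuit for $R$ gives (iii).

Assume (iii). Apply Proposition 4.1 with $x_0=0$, all $\lambda_j=1$, and $m$ a bound on the degree of the computed polynomial. Then $R$ is that polynomial, and $\ell=\lceil\log m\rceil$ gives (ii).

Finally, (ii) is a special case of (i). ♠

## 5 Circuits of arbitrary depth.

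**Proof of Theorem 1.2.** By Proposition 4.2, it suffices to show that $C$ itself matches $f$ somewhere.

**Case (1).** Let $x\in E$ and $r_0=1/(2ns\kappa^3)$. Let $U_w$ be the change in the input of a vertex $w$ when $x$ is replaced by $x+h$. Put
$$\psi_v(t)=\gamma_v(u_v(x)+t)-\gamma_v(u_v(x))-\gamma_v'(u_v(x))\,t.$$
Regard the $\psi_v(U_v)$ as perturbations of the circuit linearized at $x$. This gives the exact identity
$$U_w=\sum_iA_{wi}h_i+\sum_vB_{wv}\psi_v(U_v),\qquad|A_{wi}|,|B_{wv}|\le\kappa,$$
where $v$ runs over the gates that precede $w$.

We have $|\psi_v(t)|\le\kappa|t|^2/2$ for $|t|\le1/\kappa$. For complex $h$ with $\|h\|\le r_0$, induction along the circuit gives
$$|U_w|\le n\kappa r_0+\tfrac12s\kappa^2\Big(\frac1{s\kappa^2}\Big)^2=\frac1{s\kappa^2}.$$
Hence $f_C$ is holomorphic and bounded by 3 in the interior of $\Delta(x,r_0)$.

Divide $Q$ into congruent cubes of radius between $r_1/2$ and $r_1=\min(r_0/4,\eta/3)$. Choose one in which $E$ has density at least $\mu$. Over this cube $f_C-f$ has height $4\le2^K$. Lemma 2.2 with $H=2^K$ and $\beta=\mu/2$ gives a $(K,b)$-match at a point of $E$, with $b=O(\log(nsK\kappa/\mu))$.

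**Case (2).** We use Khovanskii's bound (Khovanskii, 1991; Gabrielov and Vorobjov, 2004). Let $y_1,\dots,y_s$ be analytic on $\mathbb R$, and suppose that each $y_i'$ is a polynomial of degree at most $D_1$ in $t,y_1,\dots,y_i$. Then a polynomial of degree at most $D_2$ in $t,y_1,\dots,y_s$ has at most $2^{s(s-1)/2}D_2(D_1+D_2)^s$ simple real zeros.

First we replace $f$ by a polynomial. For some $\rho=\rho(\eta)>1$, the function $f$ is bounded by 1 on the product of $n$ Bernstein ellipses with parameter $\rho$. So its Chebyshev coefficient with multi-index $\nu$ is at most $2^n\rho^{-|\nu|}$.

On the product of the ellipses with parameter $\sqrt\rho$, the terms of total degree above $m$ sum to at most $2^n\rho^{-m/4}(1-\rho^{-1/4})^{-n}$. Thus a polynomial $q$ of degree $O(n+K)$ is within $2^{-K}$ of $f$ on a complex neighborhood of $Q$ of constant width. By Cauchy's estimate, it suffices to match $q$.

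Let $G=f_C-q$ and $\varepsilon=2^{1-K}$, so that $|G|\le\varepsilon$ on $E$. Along any line, the gate outputs satisfy the hypothesis of Khovanskii's bound with $D_1=2s$, since $\sigma'=\sigma(1-\sigma)$. The derivatives of $G$ of order at most $K$ along the line have degree $O(n+sK)$. So each of them takes any regular value at most $Z$ times, where
$$\log Z=O(s^2+s\log(nK)).$$

Let $Y=8nK(2Z+1)/\mu$. Call $(x,v)$ exceptional if, for some $1\le j\le K$,
$$|\partial_v^{j-1}G(x)|\le\varepsilon Y^{j-1}\quad\text{and}\quad|\partial_v^jG(x)|>\varepsilon Y^j.$$

Fix $j$ and a line in direction $v$. Choose $\lambda\in[\varepsilon Y^j/2,\varepsilon Y^j]$ such that $\pm\lambda$ are regular values of $\partial_v^jG$ on the line. The set where $|\partial_v^jG|>\lambda$ consists of at most $2Z+1$ intervals. On each of them $\partial_v^{j-1}G$ is monotone, with slope exceeding $\lambda$ in absolute value. So it satisfies the first inequality on a set of length at most $4/Y$.

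Lemma 2.1 therefore applies with $n\omega=\mu/2$, and some $x_0\in E$ is non-exceptional for at least half of all $v$. For those $v$, induction on $j$ gives $|\partial_v^jG(x_0)|\le\varepsilon Y^j$. By (2),
$$|G_{x_0,j}(h)|\le\varepsilon(16nY)^j\quad\text{on }B(0,2).$$
This is a match with $b=O(s^2+s\log(nK)+\log(1/\mu))$. ♠

## 6 Recovering a function from a classifier.

**Proof of Theorem 1.3.** We try to freeze $C$ on a thin neighborhood of the graph of $f$. The attempt must fail, and the test at which it fails will define a function close to $f$.

Use the notation of Section 3, with $n+1$ sources. Let $E$ be the set of $x$ in the hypothesis, and put $m=\lceil2\log H\rceil$. We work on sets
$$U=\{(z,f(z)+w):\ z\in\Delta(a,2r),\ |w|\le2W\}.$$
Initially $W=2^{-K/2}$, and $B(a,r)$ is chosen as at the start of the proof of Proposition 3.1. We treat the sink as layer $d+1$, whose only test is the frozen output $F$.

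Suppose $i\le d$ layers are frozen on $U$. Expand each test of layer $i+1$ as
$$\varphi(z,f(z)+W\zeta)=\sum_{j\ge0}\varphi_j(z)\zeta^j.$$
By Cauchy's estimate, $\varphi_j$ has height $H2^{-j}$ over $B(a,r)$. In particular $|\varphi_j|\le1/H$ for $j>m$.

Apply Lemma 2.3 to all the $\varphi_j$ with $j\le m$, with $\beta=\mu/(2d+2)$. We obtain $B(a',r')$ and $x^*$. For each test put
$$Y=|\varphi_0(x^*)|+1/H,\qquad A=\max_{1\le j\le m}|\varphi_j(x^*)|.$$

**Case 1.** Every test has $A\le Y$.

On $\Delta(a',2r')$ we then have $|\varphi_j|\le2Y$ for all $j\ge1$. For $|\zeta|\le1/10$, the test differs from $\varphi_0(x^*)$ by at most $Y/50+2Y/9<Y/2$. This is (3), for the set $U'$ with parameters $a',r',W/20$ and for $z^*=(x^*,f(x^*))$. If $i<d$, we apply Lemma 3.1 and continue.

This case cannot occur for $i=d$. Since $K\ge cd$, the set $U'$ still contains $(x,y^+)$ and $(x,y^-)$ for some $x\in E$. By (4), $F\ge1/(2L)$ at the first point and $F\le-1/(2L)$ at the second. But (3) forces $F\ge-1/(2H)$ at both points or $F\le1/(2H)$ at both.

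So the following case occurs at some stage, and then $r'\ge(\mu/P)^{O(d)}$.

**Case 2.** Some test $\varphi$ has $A>Y$.

Choose $1\le j\le m$ with $|\varphi_j(x^*)|=A$. On $\Delta(a',2r')$ all $|\varphi_l|\le2A$. Moreover, $\varphi_{j-1}$ and $\varphi_j$ differ from their values at $x^*$ by at most $A/25$. Let $\Psi=\partial_y^{j-1}\varphi$, and put
$$\Phi(z,\zeta)=\frac{W^{j-1}}{(j-1)!}\Psi(z,f(z)+W\zeta)=\sum_{l\ge0}\binom{j-1+l}{l}\varphi_{j-1+l}(z)\zeta^l.$$
The binomial coefficient is at most $j^l$. So on the circle $|\zeta|=1/(8j)$,
$$|\Phi(z,\zeta)-\Phi(x^*,0)-j\varphi_j(x^*)\zeta|\le\frac A{25}+\frac A{200}+\frac A{28}<\frac A8=|j\varphi_j(x^*)\zeta|.$$

By Rouché's theorem, the equation $\Phi(z,\zeta)=\Phi(x^*,0)$ has exactly one root $\zeta(z)$ inside the circle. The root is simple, so it is holomorphic in $z$, and $\zeta(x^*)=0$.

Put $g=f+W\zeta$ and $y^*=f(x^*)$. Then $g$ is the implicit function defined by
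$$\Psi(x,g(x))=\Psi(x^*,y^*),\qquad\text{where }\partial_y\Psi(x^*,y^*)\ne0.$$
Also $|g-f|\le2^{-K/2}$ in the interior of $\Delta(x^*,r')$. Hence $|(g-f)_{x^*,l}(h)|\le2^{-K/2}(\|h\|/r')^l$ for all $l$.

It remains to compute the Taylor expansion of $g$. The polynomial $\Psi$ has a $\{u^2\}$-circuit of size $P^{O(1)}$. It is obtained by carrying power series in an increment of $y$, truncated at order $j$, through the polynomial gates that compute $\varphi$. Starting at $y^*$, the iteration
$$y\ \leftarrow\ y-\frac{\Psi(x,y)-\Psi(x^*,y^*)}{\partial_y\Psi(x^*,y^*)}$$
gains one order of agreement with $g$ at $x^*$ in each step.

After $K$ steps we have a $\{u^2\}$-circuit of size $P^{O(1)}$ that $(\lfloor K/2\rfloor,b)$-matches $f$, with $b=O(d\log(P/\mu))$. Proposition 4.2 completes the proof. ♠

## 7 Conclusions and open problems.

DasGupta and Schnitger traced the power of the sigmoid to two abilities: forming polynomials and forming sharp thresholds. For analytic families, the second ability brings no superpolynomial saving to exponentially bounded tame circuits of depth $poly(n)K^{1-\alpha}$. Every smooth gate function then works at the same depth, and logarithmic depth is enough. These are reductions between circuits: they do not assert that every analytic function has a small circuit.

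We have not resolved the following questions.

- Does Corollary 1.1 extend to all polynomial depths? With depth proportional to $K$, a circuit can read $K$ bits of each input and run a Boolean algorithm on them. So this is a form of the question whether polynomials that are easy to evaluate have small arithmetic circuits (Koiran and Perifel, 2011).
- Can $s^2$ be replaced by $s^{1+o(1)}$ in Theorem 1.2 (2)? It enters only through the number of zeros along a line. A better weight-independent bound on that number, as asked for by DasGupta and Schnitger, would improve the theorem directly.
- How far can the depth $\lceil\log k\rceil$ be lowered at polynomial size? For exact arithmetic computation, constant depth is impossible (Limaye *et al.*, 2021).
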